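# Exploration with an Unsupervised Learning Oracle When the Noise Persists

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng et al. (2020) showed that an unsupervised learning oracle with polynomial sample complexity yields efficient exploration in Block MDPs. In their model, observation noise is redrawn at every step. We determine what the same oracle achieves when the noise may persist.

Suppose the oracle needs order $\gamma^{-\beta}$ samples to reach decoding error $\gamma$. With horizon $H$, $A$ actions and at least $A+1$ latent states, we prove that for every $\beta>1$ the minimax number of episodes is
$$A^{(1+o(1))\,H/\log_\beta H}.$$
The lower bound uses a known latent MDP and a background that stays fixed during each episode. If $\beta=1$, or if the oracle tolerates contaminated data, the answer is $2^{\widetilde\Theta(\sqrt H)}$. Finally, with two actions, the polynomial guarantee extends to noise with memory $O(\log H)$ and to no longer memory.

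## 1 Introduction

An agent that learns from images cannot explore by visiting every observation. A common remedy is to summarize the collected observations by unsupervised learning and to direct exploration with the summary (Bellemare et al., 2016; Tang et al., 2017).

Feng et al. (2020) gave this approach a general guarantee. They assume an oracle that approximately recovers the latent state from unlabeled samples of any mixture of the emission distributions. From this they obtain a near-optimal policy in polynomially many episodes, with no condition on the latent dynamics.

Their model does restrict the noise, which must be independent across steps. Lighting, camera position and scenery tend instead to last through an episode. Such noise is known to mislead representation learning (Efroni et al., 2022). But the oracle's guarantee concerns single observations, so it is unaffected by how the noise is correlated over time. This leads to the following question:

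> *If unsupervised learning succeeds, does exploration remain efficient when the noise **persists**?*

**Our Contributions.** Let $d\gamma^{-\beta}$ be the oracle's sample complexity at error $\gamma$.

- We construct an environment that needs $A^{(1-o(1))H/\log_\beta H}$ episodes when $\beta>1$ (Theorem 1). If its background is redrawn at every step, the latent MDP, the emission distributions and the oracle are unchanged, and polynomially many episodes suffice.
- We give a matching upper bound for all latent dynamics and all noise processes (Theorem 2). The two bounds agree in the leading constant of the exponent.
- We show that natural strengthenings of the oracle do not restore efficiency. The fast rate $\beta=1$ gives $2^{\widetilde\Theta(\sqrt H)}$. So does robustness to contamination with any fixed constant, however small (Theorem 3).
- We show that logarithmic noise memory is the exact limit of the polynomial guarantee (Theorem 4).

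**Main Challenge and Our Technique.** With independent noise, a decoding mistake changes only the mixture weights at later levels, and the oracle accepts all weights. With persistent noise, episodes with difficult backgrounds fail early and are missing from later data. An oracle that uses $m$ samples may depend on backgrounds of probability $1/m$. Error $\gamma$ at one level can therefore require error $\gamma^\beta/d$ at earlier levels. Acting at random avoids the bias, at a cost of $A^t$ for $t$ steps. Our lower bound shows that every learner pays one of these two costs.

The upper bound must reach deep states while keeping the state independent of the noise, although it observes neither. We choose one policy per latent state, together with a classifier that guesses from the final observation which policy was played. We maximize the probability of a correct guess and discard the episodes with a wrong one. For every near-maximizer, the state in the surviving episodes is nearly independent of the noise, even if the classifier is not a correct decoder.

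## 2 Related Work

The closest work is Feng et al. (2020), whose oracle we adopt. Other algorithms for Block MDPs receive a function class that contains the decoder or a related predictor (Du et al., 2019; Misra et al., 2020). Our learner receives no such class. Amortila et al. (2024) prove lower bounds for lifting algorithms for large latent state spaces to rich observations. Our lower bound needs only three latent states when $A=2$.

Efroni et al. (2022) introduced Exogenous Block MDPs to model correlated noise. They observed that state and noise remain independent under open-loop policies but not under general ones. Given a function class, they learn nearly deterministic dynamics by predicting which open-loop path was played. Mhammedi et al. (2024) handle stochastic dynamics using resets. The negative results of Efroni et al. and of Misra et al. (2024) concern methods that fail to find a good representation. Here the oracle finds one for every mixture. We know of no earlier bound for this oracle under correlated noise.

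Several ingredients come from earlier work.

- Stochastic combination locks appear in Du et al. (2019) and Misra et al. (2020). Golowich et al. (2024) use observations that encrypt the state.
- Ben-David et al. (2023) use rare, revealing samples to show that deleting a little probability mass can destroy learnability. They also run a learner on all subsamples, as we do.
- Guessing the policy from its outcome is the idea behind variational intrinsic control (Gregor et al., 2016). The optimal value of our guessing objective is a sum of maxima, as in maximal leakage (Issa et al., 2020).
- We use importance sampling from random actions (Kearns et al., 1999) and backward policy search (Bagnell et al., 2003).
- A trade-off between the number and the length of blocks also appears in a lower bound of Li (2026) for policy learning with resets.

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. For a finite measure $R$, $|R|$ is its mass. The total variation norm is $\|\cdot\|$, so $\mathrm{TV}(P,Q)=\|P-Q\|/2$. Logarithms without a base are natural.

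**Block MDP with Persistent Noise.** A latent MDP has $S$ states $\mathcal S$, $A$ actions $\mathcal A$ and horizon $H$, with $S,A,H\ge2$. It has an initial law $w_1$, level-dependent transitions and rewards $r_h(s,a)\in[0,1]$. One extra level would make the initial state deterministic.

Each episode draws a noise variable $\omega\sim\nu$, independently of everything else. At level $h$ the agent sees $x_h=\psi_h(s_h,\omega)$, acts and observes its reward. There are unknown *true decoders* $f_h$ with $f_h(\psi_h(s,\omega))=s$. The emission distribution $q_h(\cdot|s)$ is the law of $\psi_h(s,\omega)$. For a distribution $\mu$ on $\mathcal S$, let $q_{h,\mu}=\sum_s\mu(s)q_h(\cdot|s)$.

The noise has *memory $\tau$* if $\omega=(\omega_1,\dots,\omega_H)$, the map $\psi_h$ uses only $\omega_h$, and $\omega_h$ is independent of $(\omega_j)_{j<h-\tau}$. Memory $0$ is the usual Block MDP.

**Policy.** A policy may be randomized and may use the observed history. For fixed $\omega$ it is a policy of the latent MDP. The optimal value is therefore the latent optimal value $V^*$. A policy is $\varepsilon$-optimal if its value is at least $V^*-\varepsilon$, where $\varepsilon\in(0,1)$.

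## 4 The Sample Complexity of Exploration with an Oracle

### 4.1 Unsupervised Learning Oracle

Define the error of a decoder $\hat f$ under $\mu$ at level $h$ as
$$\min_\alpha\Pr_{s\sim\mu,\ x\sim q_h(\cdot|s)}[\hat f(x)\ne\alpha(s)],$$
where $\alpha$ ranges over the permutations of $\mathcal S$.

**Definition 1.** Let $d,\beta\ge1$. A *$(d,\beta)$-oracle* maps a level $h$ and any list of observations to a decoder. For all $\mu$ and all $\gamma,\delta\in(0,1)$, given $n\ge d\gamma^{-\beta}\log(2/\delta)$ independent samples from $q_{h,\mu}$, its error under $\mu$ is at most $\gamma$ with probability at least $1-\delta$.

The oracle is *$C$-robust* if, for independent samples from any distribution $P$, the same statement holds with error $\gamma+C\cdot\mathrm{TV}(P,q_{h,\mu})$.

This is the oracle of Feng et al., applied level by level as in their analysis, with its polynomial written out. Our algorithms use only $\delta\ge1/(200H)$, so higher powers of $\log(1/\delta)$ can be absorbed into $d$.

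**Definition 2.** $N^*$ is the least $N$ such that some learner, for every environment and every $(d,\beta)$-oracle for it, returns an $\varepsilon$-optimal policy with probability at least $0.9$ after at most $N$ episodes. Computation and oracle calls are free. $N^*_C$ is the same quantity for $C$-robust oracles.

### 4.2 A Lock with a Fixed Background

The actions are $\mathbb Z_A$. The states are the *live* states $\mathbb Z_A$ and an absorbing state $\bot$. The initial state is uniform on $\mathbb Z_A$. In a live state $s$, action $s$ leads to a uniform live state and every other action leads to $\bot$. The only reward is $1$, for playing action $s_H$ in a live state at level $H$. Thus $V^*=1$. If $S>A+1$, the extra states are unreachable and display their names.

Fix $D\in[H]$, $\lambda\in(0,1]$ and $1=T_0>T_1>\dots>T_D>0$, and put $M=A^{2H}$. The background $\omega=(K,U,B_1,\dots,B_H)$ has independent coordinates:

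- a *class* $K\in\{0,\dots,D\}$ with $\Pr[K\ge k]=T_k$;
- an index $U$, uniform on $[M]$;
- bits $B_h\sim\mathrm{Bernoulli}(\lambda)$.

The unknown parameter $\theta$ consists of tables $\theta_{h,k}:[M]\to\mathbb Z_A$ for $h\in[H]$ and $0\le k<D$. Set $\theta_{h,D}=0$. The observations are $\psi_h(\bot,\omega)=(\omega,\bot)$ and
$$\psi_h(s,\omega)=\big(\omega,\ \ s+B_h\theta_{h,K}(U),\ \ \theta_{h,0},\dots,\theta_{h,K-1}\big),\qquad s\in\mathbb Z_A .$$
A live observation thus shows how to decode all lower classes at its own level. This is an Exogenous Block MDP whose exogenous state never moves.

### 4.3 A Matching Algorithm

Fix $D\in[H]$. Split the levels into $D$ consecutive nonempty blocks of length at most $t=\lceil H/D\rceil$, and let $h_b$ be the first level of block $b$.

A *sampler* $G_b$ plays the levels before $h_b$, sees $x_{h_b}$, and accepts or rejects the episode. Rejected episodes count toward the sample complexity. The integers $m_b$ and the importance sampling estimates below are specified in Appendix A.2.

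> **Algorithm 1: Guess and Reject**
>
> Let $G_1$ accept every episode. For $b=1,\dots,D$:
>
> 1. Draw $8A^tm_b$ accepted episodes from $G_b$ and continue them with uniform actions. For each level $h$ in block $b$, and for $h=h_{b+1}$ if $b<D$, run the oracle on every length-$m_b$ subsequence of the level-$h$ observations. Let $\mathcal F_{b,h}$ contain all the outputs, under all permutations of the labels.
> 2. Let $\Phi_b$ be the set of policies for block $b$ that, at each level $h$, apply a member of $\mathcal F_{b,h}$ followed by a map $\mathcal S\to\mathcal A$.
> 3. If $b<D$, choose $f\in\mathcal F_{b,h_{b+1}}$ and policies $\phi^i\in\Phi_b$, $i\in\mathcal S$, to maximize an estimate of
> $$J=\sum_{i\in\mathcal S}\Pr\big[f(x_{h_{b+1}})=i\ \big|\ G_b\text{ accepts and }\phi^i\text{ is played}\big].$$
> Define $G_{b+1}$ as follows. Run $G_b$ and reject if it rejects. Otherwise draw $i$ uniformly, play $\phi^i$, and accept exactly when $f(x_{h_{b+1}})=i$.
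>
> For $b=D,\dots,1$, choose $\hat\phi_b\in\Phi_b$ to maximize the estimated reward from level $h_b$ on. The start is an accepted episode of $G_b$, and later blocks use $\hat\phi_{b+1},\dots,\hat\phi_D$.
>
> Output $(\hat\phi_1,\dots,\hat\phi_D)$.

### 4.4 Main Results

Below, $c$ denotes a universal constant.

**Theorem 1.** *Let $S\ge A+1$, $d\ge2$ and $\varepsilon\le1/2$. For every $D\in[H]$,*
$$N^*+1\ \ge\ \tfrac1{16}\min\Big\{A^{\lfloor H/D\rfloor},\ d^{\,1+\beta+\dots+\beta^{D-1}}\Big\}.$$
*This holds even if the learner knows the latent MDP, the noise law and the oracle's code.*

**Theorem 2.** *For every $D\in[H]$, Algorithm 1 gives*
$$N^*\ \le\ A^{\lceil H/D\rceil}\,(dSAH/\varepsilon)^{cD\beta^D}.$$

**Theorem 3.** *Let $C>0$. For every $D\in[H]$,*
$$N_C^*\le A^{\lceil H/D\rceil}\big((1+C)dSAH/\varepsilon\big)^{c\beta D}.$$
*If $S\ge A+1$, $d\ge36$ and $\varepsilon\le1/2$, then*
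$$N_C^*+1\ge\tfrac1{16}\exp\Big(\tfrac18\sqrt{H\min\{1,C/6\}}\Big).$$

**Corollary 1.** *Fix $\beta$ and $C$, and let $H\to\infty$. Suppose $S,A,d,1/\varepsilon$ are at most polynomial in $H$ and satisfy the hypotheses of the corresponding lower bound. Then*
$$N^*=A^{(1+o(1))H/\log_\beta H}\ \ (\beta>1),\qquad N^*=2^{\widetilde\Theta(\sqrt H)}\ \ (\beta=1),\qquad N_C^*=2^{\widetilde\Theta(\sqrt H)}.$$

**Theorem 4.** *(a) If the noise has memory $\tau$, then $d\,\big(A^\tau\,\mathrm{poly}(S,A,H,1/\varepsilon)\big)^\beta$ episodes and $O(H^2S)$ oracle calls suffice.*

*(b) Let $\log_2H\le\tau\le H$. With memory $\tau$, $S=3$, $A=2$, $\varepsilon=1/2$ and an $(H,1)$-oracle, at least $\frac1{32}H^{\lfloor\sqrt{\tau/\log_2H}\rfloor}-1$ episodes are necessary.*

With two actions, a polynomial guarantee therefore holds exactly when $\tau=O(\log H)$.

The observations in Section 4.2 are long because they contain tables. This is what allows the oracle to be public and free to call. For a black-box oracle, short observations suffice.

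**Proposition 1.** *Theorem 1 holds with observations of $O(H\log A)$ bits and with constant $1/24$, if the oracle is a black box to which the learner and its output policy submit at most $A^H$ observations in total.*

All proofs are in the appendices.

## 5 Conclusion

An unsupervised learning oracle guarantees efficient exploration only when the noise has short memory. Without that condition, an oracle with $\beta>1$ improves the exponent of random search by a factor of $\log_\beta H$, and no learner does better.

The hard emissions are artificial. They show what the oracle assumption implies, and do not show that a particular clustering method fails. Algorithm 1 is also computationally inefficient. We do not know whether its episode bound can be attained with a comparable number of oracle calls.

## A Proofs for the Main Results

The lower bounds follow from one estimate for the lock and two choices of its parameters. For the upper bounds, we show by induction that each sampler leaves the state nearly independent of the noise, and then analyze the backward pass.

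### A.1 Lower Bounds

In this subsection, put $t=\lfloor H/D\rfloor$, $\rho=1-\lambda+\lambda/A$ and $p=T_D+\rho^t$.

**Lemma 1.** *Draw all entries of $\theta$ independently and uniformly. For any learner that plays $N$ episodes of the lock and has no other information about $\theta$, the expected value of its output policy is at most $2(N+1)p$.*

*Proof.* Run the output policy as episode $N+1$. Call an episode *lucky* if at least one of the following holds:

1. its class is $D$;
2. its index $U$ occurred in an earlier episode;
3. its class is $k<D$ and it plays correctly at all levels $1,\dots,(D-k)t$.

Since $Dt\le H$, every rewarded episode is lucky. We bound the probability that episode $n$ is the first lucky one. Cases 1 and 2 contribute at most $T_D+N/M$.

For case 3, condition on the earlier episodes, none of them lucky. Condition also on the current background, with class $k<D$ and a new index $u$. Let
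$$I=\{(D-k-1)t+1,\dots,(D-k)t\}.$$
The table $\theta_{h,k}$ is displayed only by live level-$h$ observations of a class $k'>k$. An earlier episode of such a class had $k'<D$ and made a mistake by level $(D-k')t\le(D-k-1)t$. It was therefore at $\bot$ throughout $I$.

So for $h\in I$, the entry $\theta_{h,k}(u)$ has never been displayed. It has never been used as a mask either, because $u$ is new. These entries are conditionally independent and uniform.

Suppose the current episode is live at some $h\in I$ with $B_h=1$. Given the past, $s_h$ and $\theta_{h,k}(u)$ are independent and uniform, and independent of the tables displayed in $x_h$. Hence $s_h$ is still uniform given $x_h$, and the action is correct with probability $1/A$.

The episode thus passes $I$ with probability at most $\prod_{h\in I}A^{-B_h}$. Averaging over the bits gives $\rho^t$.

The expected value is therefore at most $(N+1)(p+N/M)$. Note that $p\ge A^{-H}$. If $N<A^H$, then $N/M\le p$. If $N\ge A^H$, the claimed bound exceeds $1$. ∎

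**Lemma 2.** *The lock has the following oracles, each a fixed function of its input that does not depend on $\theta$.*

*(a) If $T_k=T_{k-1}^\beta/d$, it has a $(d,\beta)$-oracle.*

*(b) If $T_k=2^{-k}$, it has a $6\lambda$-robust $(36,1)$-oracle.*

*Proof.* Fix $h$ and $\mu$, and let $\kappa=\mu(\mathbb Z_A)$. Observations that are not live, or have class $D$, or have $B_h=0$, can be decoded without tables. A decoder that has the correct tables $\theta_{h,0},\dots,\theta_{h,k-1}$ therefore has error at most $\lambda\kappa T_k$. Its error is $0$ if $k=D$.

(a) The oracle uses the tables in a live input of largest class, if there is one. Let $k$ be the least index with $\kappa T_k\le\gamma$, or $k=D$ if there is none. If $k=0$, no table is needed. Otherwise $\kappa T_{k-1}>\gamma$, and one live sample of class at least $k$ suffices. Each sample is of this kind with probability
$$\kappa T_k\ge(\kappa T_{k-1})^\beta/d>\gamma^\beta/d.$$
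The failure probability is at most $\exp(-n\gamma^\beta/d)\le\delta$.

(b) For each $j\in[D]$, every input in the format of a live observation of class at least $j$ votes for the table it displays in position $j-1$. The oracle uses the most frequent table.

Let $\eta=\mathrm{TV}(P,q_{h,\mu})$. Let $k$ be the largest index in $[D]$ with $\kappa T_k\ge\max\{3\eta,\gamma/2\}$, or $k=0$ if there is none. For $j\le k$, a sample votes correctly with probability at least $2\kappa T_j/3$ and incorrectly with probability at most $\kappa T_j/3$. Write $X$ and $Y$ for the numbers of correct and incorrect votes. Then
$$\Pr[X\le Y]\le\mathbb E\,2^{(Y-X)/2}\le\Big(1-\tfrac{3-2\sqrt2}{3}\kappa T_j\Big)^n\le e^{-n\kappa T_j/18}\le(\delta/2)^{2^{k-j}}.$$
The last step uses $\kappa T_j\ge2^{k-j}\gamma/2$ and $n\ge36\gamma^{-1}\log(2/\delta)$.

These probabilities sum to at most $\delta$. Outside these events, the first $k$ tables are correct. The error is then $0$ if $k=D$, and otherwise at most
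$$\lambda\kappa T_k=2\lambda\kappa T_{k+1}\le6\lambda\eta+\gamma.\qquad∎$$

**Proof of Theorem 1 and of the lower bound in Theorem 3.** A learner can compute the oracles of Lemma 2 itself, so Lemma 1 applies. A learner that succeeds for every $\theta$ has expected value at least $1/4$. Hence
$$N+1\ge\frac1{8p}\ge\frac1{16}\min\{1/T_D,\ \rho^{-t}\}.\tag{1}$$

For Theorem 1, use Lemma 2(a) with $\lambda=1$. Then $\rho=1/A$ and $1/T_D=d^{1+\beta+\dots+\beta^{D-1}}$.

For Theorem 3, use Lemma 2(b) with $\lambda=\min\{1,C/6\}$ and $D=\lceil\sqrt{\lambda H}\rceil$. This oracle is also a $C$-robust $(d,\beta)$-oracle. The claim is trivial if $\lambda H<1$. Otherwise $t\ge\frac14\sqrt{H/\lambda}$ and $\rho\le e^{-\lambda/2}$, so both terms in (1) are at least $\exp(\sqrt{\lambda H}/8)$. ∎

**Proof of Proposition 1.** Draw independent uniform passwords $z_{h,k}\in[M]$. Let a live observation display $z_{h,K}$ in place of the tables. The oracle stores all tables and passwords. It finds the largest class $k$ among its live inputs with a correct password, and decodes using $\theta_{h,0},\dots,\theta_{h,k-1}$. The proof of Lemma 2(a) is unchanged.

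A learner for the original lock can simulate this setting. It draws the passwords itself and shortens each observation. It answers oracle calls while ignoring live inputs whose level and class it has not yet observed live. It has the tables needed for all other inputs.

In the simulation, a password that has not been shown is independent of the simulated learner's view. The probability that such a password is ever submitted is at most $A^H/M\le p$. Outside this event the simulation is exact. The expected value is therefore at most $3(N+1)p$, which gives (1) with constant $1/24$. ∎

### A.2 Upper Bounds

From here on, $t=\lceil H/D\rceil$. Set $\delta=1/(200H)$ and define, backward in $b$,
$$e_D=\frac{\varepsilon}{10H^2S^D},\qquad m_b=\Big\lceil d\,(2S/e_b)^\beta\log(2/\delta)\Big\rceil,$$
$$e_{b-1}=\begin{cases}\delta/(10S^2Hm_b)&\text{for Theorem 2},\\ e_b/\big(20(1+C)S^3H\big)&\text{for Theorem 3}.\end{cases}$$
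Put $\eta_1=0$ and $\eta_b=10SHe_{b-1}$ for $b\ge2$. In both cases $\eta_b\le e_b\le e_D$. Moreover,
$$m_bS\eta_b\le\delta\ \ \text{(Theorem 2)},\qquad CS\eta_b\le e_b/(2S)\ \ \text{(Theorem 3)}.\tag{2}$$

**Estimates.** For each maximization in block $b$, draw a fresh batch of accepted episodes from $G_b$ and play uniform actions in that block. In the backward pass, continue with the policies already chosen.

Let $Y\in[0,1]$ be a function of the trajectory, and let $\ell\le t$ be the length of the block. For $\phi\in\Phi_b$, the variable
$$A^{\ell}\,\mathbf 1\{\text{all actions in block }b\text{ agree with }\phi\}\,Y$$
is an unbiased estimate of the mean of $Y$ under $\phi$. Both its range and its second moment are at most $A^t$. By Bernstein's inequality, $\lceil3A^te_b^{-2}\log(2W/\delta)\rceil$ accepted episodes estimate $W$ such means within $e_b$, with probability at least $1-\delta$.

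We apply this to every possible summand of $J$, and to the reward divided by $H$. Call a batch *correct* if all its estimates are within $e_b$.

**Ideal distributions.** For $h\ge h_b$, let $u_{b,h}(s,s')$ be the largest probability with which a latent policy moves from $s$ at level $h_b$ to $s'$ at level $h$. We use three facts.

- Every row of $u_{b,h}$ has sum in $[1,S]$.
- Given $s_{h_b}=s$ and $\omega$, every policy reaches $s'$ with probability at most $u_{b,h}(s,s')$.
- By dynamic programming, for each target $(h,s')$ one deterministic Markov policy attains the maximum for all $s$. Uniform actions therefore reach $s'$ with probability at least $A^{-(h-h_b)}u_{b,h}(s,s')$.

For $b<D$, write $u_b=u_{b,h_{b+1}}$. Starting from the initial law $w_1$, define
$$w_{b+1}=\frac{w_bu_b}{|w_bu_b|}.$$
Let $Q_b$ be the law of $(s_{h_b},\omega)$ given that $G_b$ accepts. Call $G_b$ *good* if it accepts with probability at least $(2S)^{1-b}$ and
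$$\|Q_b-w_b\otimes\nu\|\le\eta_b.$$
The sampler $G_1$ is good.

For a measure $Q$ on pairs $(s,\omega)$ and $u=u_{b,h}$, let $(Qu)(s',d\omega)=\sum_sQ(s,d\omega)u(s,s')$. The triangle inequality gives
$$\|Qu-Q'u\|\le S\|Q-Q'\|,\qquad\Big\|\frac R{|R|}-\frac{R'}{|R'|}\Big\|\le2\|R-R'\|\quad\text{if }|R|>0,\ |R'|\ge1.\tag{3}$$

Call $\hat f\in\mathcal F_{b,h}$ *accurate* if
$$\sum_s(w_bu_{b,h})(s)\ \nu\{\omega:\hat f(\psi_h(s,\omega))\ne s\}\le e_b .$$

**Lemma 3.** *If $G_b$ is good, each list $\mathcal F_{b,h}$ contains an accurate decoder with probability at least $1-3\delta$.*

*Proof.* Put $u=u_{b,h}$, $v=w_bu$ and $\mu=v/|v|$. Let $p^{\rm unif}(s,s')$ be the transition probability from level $h_b$ to level $h$ under uniform actions. It does not depend on $\omega$.

For the analysis only, mark each episode of step 1 independently with probability
$$\frac{A^{-t}u(s_{h_b},s_h)}{p^{\rm unif}(s_{h_b},s_h)}\le1.$$
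The measure of $(s_h,\omega)$ restricted to marked episodes is $A^{-t}Q_bu$. Its mass is at least $A^{-t}$, so the expected number of marks is at least $8m_b$. By a Chernoff bound, there are fewer than $m_b$ marks with probability at most $e^{-m_b}\le\delta$.

Given the positions of the marks, the marked observations are independent and identically distributed. By (3), their law is within TV distance $S\eta_b$ of $q_{h,\mu}$. The algorithm runs the oracle on the first $m_b$ of them, because it tries every subsequence.

For Theorem 2, this whole input is within TV distance $m_bS\eta_b\le\delta$ of an exact sample. The error under $\mu$ is thus at most $e_b/(2S)$ with probability at least $1-2\delta$. For Theorem 3, robustness and (2) give error at most $e_b/S$ with probability at least $1-\delta$. Since $|v|\le S$, the output is accurate after its labels are permuted. ∎

Accurate decoders have the following consequence. Start from $w_b\otimes\nu$ and run a latent policy with the true decoders. Then $s_h$ is independent of $\omega$, and its law is at most $w_bu_{b,h}$ coordinatewise. If one accurate decoder is fixed from each list of stage $b$, a union bound gives
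$$\Pr[\text{one of these decoders errs on the trajectory}]\le He_b.\tag{4}$$
Outside this event, using the accurate decoders in place of the true ones does not change the trajectory. If the start is $Q_b$, the bound becomes $He_b+\eta_b$.

The next lemma is the main step. It does not assume that the chosen classifier is accurate.

**Lemma 4.** *Let $b<D$. Suppose $G_b$ is good, every list of stage $b$ contains an accurate decoder, and the batch in step 3 is correct. Then $G_{b+1}$ is good.*

*Proof.* We first exhibit a candidate with large $J$. For each $i$, take a latent policy that maximizes the probability of reaching $i$ at level $h_{b+1}$. With the true decoders and start $Q_b$, these probabilities sum to $|Q_bu_b|$. Now use accurate decoders, both in these policies and as the classifier. By (4), the resulting candidate has
$$J\ge|Q_bu_b|-S(He_b+\eta_b).$$
Every value of $J$ is estimated within $Se_b$. So the chosen $f$ and $(\phi^i)$ satisfy
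$$J\ge|Q_bu_b|-S(He_b+\eta_b+2e_b).\tag{5}$$

Each pair $(s',\omega)$ receives exactly one label, namely $i(s',\omega)=f(\psi_{h_{b+1}}(s',\omega))$. Define
$$R(s',d\omega)=\sum_sQ_b(s,d\omega)\,\Pr\big[s_{h_{b+1}}=s'\ \big|\ s_{h_b}=s,\ \omega,\ \phi^{i(s',\omega)}\text{ is played}\big].$$
Then $|R|=J$. Given that $G_b$ accepts, $R/S$ is the measure of $(s_{h_{b+1}},\omega)$ restricted to the episodes that $G_{b+1}$ accepts. In particular, $Q_{b+1}=R/|R|$.

Each probability in the definition of $R$ is at most $u_b(s,s')$. Thus $R\le Q_bu_b$ as measures, and
$$\|Q_bu_b-R\|=|Q_bu_b|-J.$$
Combining this with (3), (5) and $\eta_b\le e_b$ gives
$$\|R-(w_bu_b)\otimes\nu\|\le S(H+4)e_b\le5SHe_b\le\tfrac12 .$$
Since $|w_bu_b|\ge1$, we have $|R|\ge1/2$. The acceptance probability therefore drops by a factor of at most $2S$. By (3),
$$\|Q_{b+1}-w_{b+1}\otimes\nu\|\le10SHe_b=\eta_{b+1}.\qquad∎$$

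**Lemma 5.** *Suppose all samplers are good, all lists contain accurate decoders, and all batches are correct. Then the output is $\varepsilon$-optimal.*

*Proof.* Let $\Delta_b(s,\omega)\ge0$ be the optimal latent value from $s$ at level $h_b$, minus the value of $(\hat\phi_b,\dots,\hat\phi_D)$ from $(s,\omega)$. Let $\bar\Delta_b$ be its mean under $w_b\otimes\nu$, and put $\bar\Delta_{D+1}=0$.

Start from $w_b\otimes\nu$. Play an optimal latent policy with the true decoders in block $b$, followed by $\hat\phi_{b+1},\dots,\hat\phi_D$. If $b=D$, this loses nothing. If $b<D$, it loses $\mathbb E\,\Delta_{b+1}(s_{h_{b+1}},\omega)$. The state $s_{h_{b+1}}$ is independent of $\omega$, and its law is at most $w_bu_b\le Sw_{b+1}$. The loss is therefore at most $S\bar\Delta_{b+1}$.

Substituting accurate decoders gives a member of $\Phi_b$ and costs at most $H^2e_b$, by (4). Every estimated reward is within $He_b+H\eta_b\le2He_b$ of its mean under the start $w_b\otimes\nu$. Hence
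$$\bar\Delta_b\le S\bar\Delta_{b+1}+(H^2+4H)e_b\le S\bar\Delta_{b+1}+3H^2e_D .$$
The output's suboptimality is $\bar\Delta_1\le3H^2S^De_D\le\varepsilon$. ∎

**Proof of Theorem 2 and of the upper bound in Theorem 3.** When $n$ accepted episodes are requested, give up after $n(2S)^D/\delta$ attempts. For a good sampler, this happens with probability at most $\delta$, by Markov's inequality.

There are at most $3D$ requests, $2D$ estimation batches and $2H$ lists. By Lemmas 3 and 4 and induction on $b$, the hypotheses of Lemma 5 fail with probability at most $11H\delta<0.1$.

We next count episodes. We have $1/e_b\le m_b\le m_1$ and
$$|\mathcal F_{b,h}|\le S!\,(8A^tm_b)^{m_b},\qquad|\Phi_b|\le\big(A^S\max_h|\mathcal F_{b,h}|\big)^t.$$
The logarithms of these sizes are polynomial in $m_1,S,A,H$. The total number of episodes is thus at most
$$A^t(2S)^D\,\mathrm{poly}(m_1,S,A,H).$$

Let $L=\log(dSAH/\varepsilon)$. For Theorem 2,
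$$\log m_D=O(\beta DL),\qquad\log m_{b-1}\le\beta\log m_b+O(\beta L),$$
so $\log m_1=O(D\beta^DL)$. For Theorem 3, $\log(1/e_1)=O(D(L+\log(1+C)))$, so $\log m_1=O(\beta D(L+\log(1+C)))$. ∎

**Proof of Corollary 1.** Here $L=O(\log H)$.

Let $\beta>1$. In Theorem 1, take $D=1+\lceil\log_\beta(H\log_2A)\rceil$. The second term of the minimum is then at least $A^H$. In Theorem 2, take $D=\lfloor\log_\beta(H/\log^4H)\rfloor$, so that $D\beta^DL=O(H/\log^2H)$. Both choices satisfy $D=(1+o(1))\log_\beta H$, which proves the first claim.

For the other two claims, take $D=\lceil\sqrt H\rceil$ in Theorems 1–3. The logarithm of the sample complexity then lies between $\Omega(\sqrt H)$ and $O(\sqrt H\log H)$. ∎

## B Noise with Short Memory

**Proof of Theorem 4(a).** We adapt the simulation argument of Feng et al. (2020), adding random actions before each training observation.

Take a tabular algorithm that plays $n_0=\mathrm{poly}(S,A,H,1/\varepsilon)$ Markov policies, one per episode, and returns a Markov policy that is $\varepsilon/4$-optimal with probability at least $0.9$. The algorithm of Jin et al. (2018), returning a uniformly chosen iterate, has this property. Put $\gamma=\varepsilon/(20H^2Sn_0)$.

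Maintain a set $\Pi$ of policies, initially containing one arbitrary policy. Repeat the following for $20HS$ rounds.

1. For each $h$, collect level-$h$ observations by following a uniformly chosen member of $\Pi$ at levels below $h-\tau$ and acting uniformly afterward. Call the oracle with enough samples for error $\gamma^2A^{-\tau}/|\Pi|$ and failure probability $1/(10H)$.
2. Restart the tabular algorithm and run it through these decoders. Add its $n_0$ policies and its output, composed with the decoders, to $\Pi$.

In step 1, $s_h$ depends on the noise only through $(\omega_j)_{j<h-\tau}$. It is independent of $\omega_h$, so the oracle receives an exact mixture.

Call $(h,s)$ *known* if, at the start of the round, some member of $\Pi$ visits it with probability at least $\gamma$. A known state has mixture weight at least $\gamma A^{-\tau}/|\Pi|$. With probability at least $0.9$, all oracle calls in the round succeed. Then, up to one permutation per level, each known state is mislabeled only on a set of noise values of probability at most $\gamma$.

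Call a policy *covered* if it visits each unknown pair with probability less than $\gamma$. An episode of a covered policy contains a decoding error with probability at most $2HS\gamma$. The probability that this happens anywhere in step 2 is at most $2HS\gamma n_0\le0.1$.

Until the first decoding error, step 2 can be coupled with an exact run on the relabeled latent MDP. So, with conditional probability at least $0.7$, a round has one of two outcomes:

- Some added policy is not covered, and a new pair becomes known.
- All added policies are covered, and the round's output has suboptimality at most $\varepsilon/4+2H^2S\gamma\le\varepsilon/2$.

By a Chernoff bound, more than $HS$ rounds have one of these outcomes with probability at least $0.95$. The first outcome can occur at most $HS$ times, so some output is $\varepsilon/2$-optimal.

Finally, estimate the values of all outputs within $\varepsilon/4$, with total failure probability $0.05$, and return the best. Since $|\Pi|\le1+20HS(n_0+1)$, the stated bounds follow. ∎

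**Proof of Theorem 4(b).** Place the lock of Theorem 1, with horizon $\tau$, $A=2$, $d=H$ and $\beta=1$, on the first $\tau$ levels. Make the later levels noiseless and without reward. The noise then has memory $\tau$.

Take $D=\lfloor\sqrt{\tau/\log_2H}\rfloor$. Then $\tau/D\ge D\log_2H$, so
$$N+1\ge\tfrac1{16}\min\{2^{\lfloor\tau/D\rfloor},H^D\}\ge H^D/32.\qquad∎$$
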